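\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\popt}{\mathrm{POpt}}
\newcommand{\eps}{\varepsilon}

\title{Tight Approximability of Weight-Constrained\\ Influence Maximization under Linear Threshold Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

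\begin{abstract}
Optimistic algorithms for online influence maximization with node-level feedback choose $K$ seeds together with the most favorable weights in a product of confidence ellipsoids. This offline problem is called weight-constrained influence maximization (WCIM). Li et al.\ gave a $1/K$-approximation on acyclic graphs and conjectured a ratio of order $1/\ln n$ on bipartite graphs with $n$ nodes. In this paper, we show that $1/K$ is essentially optimal. For all constants $\eps>0$ and $C\ge1$, ratio $K^{-1+\eps}$ is NP-hard on bipartite graphs, even for algorithms that may use $K^C$ seeds. In particular, WCIM is hard to approximate within a fixed power of $n$. We also determine the optimal exponent in the number $n_0$ of candidate seeds. A polynomial-time algorithm achieves ratio $\tilde\Omega(n_0^{-1/3})$ on all acyclic graphs, and ratio $n_0^{-1/3+\eps}$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The reductions do not use the PCP theorem. They are based on a linear program that describes a hash tree whose levels all share one short random string.
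\end{abstract}

\section{Introduction}

A company that promotes a product on a social network gives it to a few users and relies on them to influence the others. Influence maximization (IM) asks for the $K$ seed users with the largest expected spread \cite{KKT}. When the edge weights are known, the greedy algorithm has ratio $1-1/\mathrm{e}-\eps$ under both the independent cascade (IC) model and the linear threshold (LT) model.

In online influence maximization (OIM) the weights have to be learned from cascades. An optimistic learner keeps a confidence set for the weights and plays the seeds that are best for the most favorable point of this set. With edge-level feedback, it suffices to run an ordinary IM algorithm on the upper confidence bounds of the edges \cite{WangChen,Wen}. With node-level feedback, only sums of weights are observed. The confidence set of each node is then an ellipsoid, which usually has no largest point.

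Li, Kong, Tang, Li and Chen \cite{Li} obtained the first $\tilde O(\sqrt T)$ regret bound under the LT model by assuming a \emph{pair oracle}, which optimizes over seeds and weights jointly. They named its task weight-constrained influence maximization (WCIM). Their regret is measured against an $\alpha$ fraction of the optimum, where $\alpha$ is the ratio of the oracle. So the strength of the guarantee in polynomial time depends on the approximability of WCIM. They proved $\alpha=1/K$ for directed acyclic graphs (DAGs) and $\alpha=1-1/\mathrm{e}$ for bipartite graphs of in-degree at most two. For general bipartite graphs they conjectured that the ratio is not constant and is $O(1/\ln n)$ \cite[Appendix B.1]{Li}.

In this paper, we show that the best ratio is polynomially small, and we find its exponent in two parameters. First, ratio $K^{-1+\eps}$ is NP-hard on bipartite graphs, even with polynomially many extra seeds (Theorem~\ref{thm:K}). The best single seed already has ratio $1/K$. Hence, in the worst case, an efficient oracle with $K^{100}$ seeds guarantees hardly more than an oracle with one seed. Second, if there are $n_0$ candidate seeds, the best ratio on DAGs has exponent exactly $1/3$ in $n_0$ (Theorems~\ref{thm:third} and~\ref{thm:alg}). When every node is a candidate, our algorithm improves the ratio $\max\{1/K,K/n\}\ge n^{-1/2}$ that follows from \cite{Li} to $\tilde\Omega(n^{-1/3})$.

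Both lower bounds come from one statement about linear programs (Theorem~\ref{thm:core}). It is NP-hard to tell whether a polytope of probability vectors contains a vector supported on $K$ coordinates, or whether each of its vectors puts mass at most $K^{-1+\eps}$ on every set of $K^C$ coordinates.

\paragraph{Related Work}
The closest work is \cite{Li}. Zhang et al.\ \cite{Zhang} use a pair oracle under the IC model and remark that it is hard to implement. Our lower bounds apply to their oracle too. Dani et al.\ \cite{Dani} noted that the exact optimistic step of linear bandits can be NP-hard. He and Kempe \cite{HeKempe} proved inapproximability for the difference between the spreads under two weight vectors, which is another objective.

On bipartite graphs, WCIM amounts to maximizing the sum of the $K$ largest coordinates over a convex set. For $\ell_p$ norms with $p$ finite, maximization over a polytope is NP-hard \cite{BGKL} and has no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$ \cite{Brieden}. See \cite{BR} for quadratic programming and \cite{Bhatt} for recent work on subspace distortion. A bound on the Euclidean norm can only give the gap $K^{-1/2}$ for our problem (Appendix~\ref{app:disc}), and most of our proof is spent on passing this barrier.

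The reduction combines several known tools: hash trees \cite{Merkle}, tree codes \cite{Schulman,Pudlak}, lossless expanders and their connection with list recovery \cite{GUV}, and local distributions in the style of Sherali and Adams \cite{SA}. Its first step is similar in spirit to the combinatorial gap theorem of Barto and Kozik \cite{BK}. The algorithm multiplies pairs of linear constraints as in \cite{SA}. Like the algorithm of Feige et al.\ \cite{FKP} for the densest $k$-subgraph, it returns the best of several simple candidates.

\section{Setting}

Let $G=(V,E)$ be a directed graph with $n$ nodes, and let $N(v)$ be the set of in-neighbors of $v$. The incoming weights of $v$ form a vector $w_v\in[0,1]^{N(v)}$ with $\one^\top w_v\le1$. Under the LT model, $v$ draws a threshold uniformly from $[0,1]$ and becomes active once the total weight of its active in-neighbors reaches it. The influence spread $r(S,w)$ is the expected final number of active nodes for seed set $S$. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$. If all edges go from $V_1$ to $V_2$, then
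\begin{equation}\label{eq:bip}
r(S,w)=|S|+\sum_{v\in V_2\setminus S}w_v(S\cap N(v)).
\end{equation}

Each node has a confidence set
\[
\cC_v=\left\{w_v\in[0,1]^{N(v)}:\ \one^\top w_v\le 1,\ \ (w_v-\hat w_v)^\top M_v(w_v-\hat w_v)\le\rho_v^2\right\},
\]
where $M_v$ is positive definite. All numbers are rational and written in binary. We assume that the input includes a point $w^0_v\in\cC_v$ that satisfies the quadratic inequality strictly. Let $\cC=\prod_v\cC_v$ and $r(S)=\max_{w\in\cC}r(S,w)$. Given a set $U\subseteq V$ of $n_0$ candidate seeds and a budget $K\le n_0$, the WCIM problem is
\[
\popt=\max\{r(S): S\subseteq U,\ |S|\le K\}.
\]
Unless stated otherwise $U=V$, which is the problem of \cite{Li}. An $(\alpha,\beta)$-approximation pair oracle returns a feasible pair $(S,w)$ such that $r(S,w)\ge\alpha\cdot\popt$ with probability at least $\beta$.

We also consider \emph{polyhedral WCIM}. There, each $\cC_v$ is a nonempty set of valid weight vectors given by a rational linear system, which may have auxiliary variables. The notation $\tilde\Omega$ hides powers of the logarithm of the input length.

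\section{Hardness of the Pair Oracle}\label{sec:hard}

We reduce from positive 1-in-3 SAT, which is NP-complete \cite{Schaefer}. An instance is a family of triples in $[\nu]$, and a solution is a vector $x\in\{0,1\}^\nu$ whose entries sum to $1$ on every triple. By adding unused variables we may assume that $\nu$ is a large power of two.

For each of $K$ \emph{challenges} $\sigma$ we define a short hash value of $x$. A linear program describes a distribution $\pi$ of the pair (challenge, hash value). A solution $x$ gives a distribution on $K$ pairs. If there is no solution, every pair of positive probability must have many conflicting explanations, and we show that this forces $\pi$ to spread out.

\paragraph{Parameters}
Fix $\eps\in(0,1)$ and an integer $C\ge1$. Define the constants
\[
p=\lceil4/\eps\rceil,\quad c=4p^3,\quad d=4c+2,\quad B=4p^3d\,3^p\,2^{4p^2},\quad F=B^p,\quad \Lambda=F^{(C+1)p^3}.
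\]
Fix a prime $q\ge(F(\Lambda+1))^2$ and let $\cZ=\FF_q^c\times\FF_q^c$. The parameters that grow with the input are
\[
H=(p-1)\log_2\nu,\qquad t=p^3H,\qquad K=F^t.
\]
Thus any quantity of order $2^{O(t)}$ is polynomial in $\nu$ and in $K$.

We need a tree code of logarithmic depth and a hash function of constant size. Both follow from standard probabilistic arguments, which are given in Appendix~\ref{app:tech}.

\begin{lemma}[Tree code]\label{lem:tree}
In time $2^{O(t)}$ one can find a map $\mathrm{TC}$ from words of length at most $t$ over $\FF_q$ to $\FF_q^c$ with the following property. Suppose $y,y'\in\FF_q^t$ first differ at position $j$, and $\ell\le t-j+1$. Then $\mathrm{TC}(y_{\le i})=\mathrm{TC}(y'_{\le i})$ for at most $\ell/p^3$ of the indices $i\in\{j,\dots,j+\ell-1\}$.
\end{lemma}

\begin{lemma}[Decodable hash]\label{lem:hash}
There is a map $h:\cZ\times[F]\to\FF_q$ with the following property. Every list $\cL\subseteq[F]\times\FF_q$ with $|\cL|\le\Lambda$ has a decoder $\dec_\cL:\cL\to\cZ$ such that, for all $z\in\cZ$,
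\[
\left|\left\{s\in[F]:\ (s,h(z,s))\in\cL\ \text{ and }\ \dec_\cL(s,h(z,s))\ne z\right\}\right|\le d.
\]
\end{lemma}

\paragraph{The hash tree}
Take a complete binary tree of height $H$ whose leaves are the tuples $J\in[\nu]^{p-1}$. Identify $\{0,1\}^{p-1}$ with a subset of $\FF_q$. Given $x\in\{0,1\}^\nu$ and a challenge $\sigma\in[F]^t$, every tree vertex produces a \emph{stream} in $\FF_q^t$. The stream of leaf $J$ repeats the symbol $x_J=(x_{J_1},\dots,x_{J_{p-1}})$. An internal vertex whose children have streams $y^0,y^1$ computes its \emph{inputs} $z_i$ and its stream $y$ by
\[
z_i=\left(\mathrm{TC}(y^0_{<i}),\mathrm{TC}(y^1_{<i})\right),\qquad y_i=h(z_i,\sigma_i),\qquad i\in[t].
\]
By induction, $z_i$ depends only on $x$ and $\sigma_{<i}$. The hash value of $x$ is the stream of the root. All levels use the same symbol $\sigma_i$ at step $i$, which keeps the number of challenges polynomial.

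Fix a leaf $J$, a value $\beta\in\{0,1\}^{p-1}$ and a challenge $\sigma$. A \emph{table} is an array $z\in\cZ^{[H]\times[t]}$. Row $k$ is meant to hold the inputs of the ancestor of $J$ at height $k$. The streams of the table are $y_{k,i}=h(z_{k,i},\sigma_i)$ for $k\ge1$, and $y_{0,i}=\beta$. The table \emph{obeys rule $k$} if, for all $i$, the half of $z_{k,i}$ that belongs to the child on the path to $J$ equals $\mathrm{TC}(y_{k-1,1},\dots,y_{k-1,i-1})$.

There are superpolynomially many tables, so the linear program only describes small parts of them.

\begin{definition}
A \emph{staircase} is a set of cells $\{(f(i),i):i\in[t]\}$, where $f:[t]\to[H]$ is nondecreasing. A \emph{view} is the union of the top row $H$ and at most $p^2$ staircases.
\end{definition}

Every row is a staircase, and there are at most $2^{t+H}\le4^t$ staircases. Hence there are $2^{O(t)}$ views, and each view $A$ has $2^{O(t)}$ fillings $z\in\cZ^A$.

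\paragraph{The linear program}
There are two kinds of nonnegative variables. For each leaf $J$, value $\beta$, challenge $\sigma$ and view $A$, we have a measure $P^{J,\beta}_{\sigma,A}$ on $\cZ^A$. For $0\le\ell\le p-1$, $J\in[\nu]^\ell$ and $\beta\in\{0,1\}^\ell$, we have a function $\mu^{J,\beta}$ on $Y=[F]^t\times\FF_q^t$. For $\ell=0$ we simply write $\mu$. The constraints are the following linear equations.
\begin{itemize}
\item[(L1)] If $A'\subseteq A$ are views, then $P^{J,\beta}_{\sigma,A'}$ is the marginal of $P^{J,\beta}_{\sigma,A}$.
\item[(L2)] If $A$ contains row $k$ and, when $k\ge2$, row $k-1$, then $P^{J,\beta}_{\sigma,A}$ vanishes on the fillings that violate rule $k$.
\item[(L3)] For each $i\in[t]$, the marginal of $P^{J,\beta}_{\sigma,A}$ on the cells in columns $1,\dots,i$ depends on $\sigma$ only through $\sigma_{<i}$.
\item[(L4)] If $J$ is a leaf and $A$ is the top row, then $\mu^{J,\beta}(\sigma,a)=P^{J,\beta}_{\sigma,A}(y_H=a)$.
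\item[(L5)] If $J$ has length less than $p-1$, then $\mu^{J,\beta}=\mu^{Jj,\beta0}+\mu^{Jj,\beta1}$ for each $j\in[\nu]$, and $\mu^{J,\beta}=\sum_{j\in\Delta}\mu^{Jj,\beta1}$ for each triple $\Delta$ of the instance.
\item[(L6)] For each $\sigma$, $\sum_a\mu(\sigma,a)=1$.
\end{itemize}
By (L5), $\mu^{J,\beta}\le\mu$. So every measure $P^{J,\beta}_{\sigma,A}$ has total mass at most $1$, and all variables lie in $[0,1]$. Put $\pi=\mu/K$, which is a probability vector on $Y$.

\subsection{Gap Analysis}

The following property of the linear program is the key to both lower bounds.

\begin{theorem}\label{thm:core}
The system (L1)--(L6) has $K^{O(1)}$ variables and can be constructed in polynomial time.
\begin{itemize}
\item[(i)] If the instance has a solution, then some feasible $\pi$ is uniform on $K$ points of $Y$.
\item[(ii)] Otherwise, every feasible $\pi$ satisfies $\pi(S)\le K^{-1+\eps}$ for all $S\subseteq Y$ with $|S|\le K^C$.
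\end{itemize}
\end{theorem}

The idea for (ii) is as follows. Each pair $(\sigma,a)$ is explained by $p$ tables with different values at one leaf. Because of the tree code, any two of them have a collision of $h$ at almost every step, and these collisions lie on a staircase. Since $S$ is small, the colliding outputs mostly lie in short lists. The decoder of such a list is wrong about at least one of the two inputs. So at almost every step, all tables but one are decoded wrongly somewhere. For a given table this has probability $O(1/F)$ per step, and about $1/K$ over all steps. The proof is in Appendix~\ref{app:core}.

A thin ellipsoid can enforce linear equations on the incoming weights of a node. This turns Theorem~\ref{thm:core} into a statement about WCIM.

\begin{theorem}\label{thm:K}
For all constants $\eps\in(0,1)$ and $C\ge1$, it is NP-hard to distinguish the following two cases of WCIM on bipartite graphs:
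\begin{itemize}
\item[(i)] some set $S$ of $K$ seeds has $r(S)\ge n/6$;
\item[(ii)] every set $S$ of at most $K^C$ seeds has $r(S)\le nK^{-1+\eps}$.
\end{itemize}
This holds with $n\le K^{O(1)}$, and with the same origin-centered ellipsoid at all nodes of $V_2$.
\end{theorem}

The value of a returned pair can be checked by \eqref{eq:bip}. So a polynomial-time pair oracle with $\alpha=K^{-1+\eps}$ and $\beta\ge1/\mathrm{poly}(n)$ would give $\mathrm{NP}=\mathrm{RP}$, and a deterministic one would give $\mathrm{P}=\mathrm{NP}$. Since $n\le K^{O(1)}$, the same holds for $\alpha=n^{-c_0}$ with some absolute constant $c_0>0$. This confirms the conjecture of \cite{Li} that no constant ratio is possible, and it shows that $1/\ln n$ cannot be reached either.

Mapping $Y$ at random into a much smaller set gives the second lower bound.

\begin{theorem}\label{thm:third}
Let $\eps>0$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then WCIM on bipartite graphs with $n_0$ candidate seeds has no polynomial-time $(n_0^{-1/3+\eps},1/2)$-approximation pair oracle. For polyhedral WCIM this holds even when $U=V$.
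\end{theorem}

Both theorems are proved in Appendix~\ref{app:wcim}.

\section{The Lift-and-Sample Algorithm}\label{sec:alg}

This section gives an algorithm that matches Theorem~\ref{thm:third}. On a DAG, the spread can be written as a flow. At the cost of a logarithmic factor, WCIM then reduces to the following task.

We are given a rational polyhedron $\cQ=\{x\in\RR^D_{\ge0}:Ax=b\}$, a set $U\subseteq[D]$ of size $n_0$, and an integer $k\ge1$. One of the equations is $x(U)=k$, and every $x\in\cQ$ has $x_i\le1$ for $i\in U$. We are promised that some point of $\cQ$ is $\{0,1\}$-valued on $U$. The goal is to find a point of $\cQ$ with large mass on $k$ coordinates of $U$.

\begin{algorithm}[h]
\caption{Lift-and-Sample}\label{alg:lift}
\begin{algorithmic}[1]
\STATE \textbf{Input:} polyhedron $\cQ$, set $U$, integer $k$
\STATE Find $\bar x\in\cQ$ and a symmetric matrix $X$ with nonnegative entries such that $AX=b\bar x^\top$ and $X_{ii}=\bar x_i$ for all $i\in U$ \label{line:lift}
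\STATE Let $\cX$ consist of $\bar x$ and the scaled columns $x^j=X_{\cdot j}/\bar x_j$ for all $j\in[D]$ with $\bar x_j>0$ \label{line:cols}
\STATE Put each $i\in U$ into a set $R$ independently with probability $p_i=\max\{\bar x_i,k/n_0\}$
\STATE Add to $\cX$ a maximizer of $x(R)$ over $\cQ$
\STATE \textbf{Output:} the point $x\in\cX$ and the set $S\subseteq U$ of size $k$ with the largest $x(S)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:lift} first solves a linear relaxation of the equation $X=xx^\top$ (line~\ref{line:lift}). Every scaled column of $X$ is a point of $\cQ$. If one of them is concentrated, it is a good answer. Otherwise the rows of $X$ are spread out too, by symmetry. Then many random columns can be combined with large coefficients without leaving $\cQ$.

\begin{lemma}\label{lem:round}
With probability at least $1/2$, Algorithm~\ref{alg:lift} returns $x\in\cQ$ and $S$ with
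\[
x(S)\ge\frac{k}{34\,(n_0\ln(8D))^{1/3}}.
\]
\end{lemma}

\begin{theorem}\label{thm:alg}
WCIM and polyhedral WCIM on DAGs have a polynomial-time $(\alpha,1/2)$-approximation pair oracle with $\alpha=\tilde\Omega(n_0^{-1/3})$.
\end{theorem}

The success probability can be raised by repetition, since the spread on a DAG is computable in polynomial time. The proofs are in Appendix~\ref{app:alg}.

\section{Conclusion}

We have determined the approximability of WCIM on bipartite graphs and DAGs in two parameters. The optimal exponent is $1$ in the budget and $1/3$ in the number of candidate seeds. Maximizing over an ellipsoid of weights thus turns a problem with a constant approximation ratio into one with a polynomially small ratio.

Two questions remain. For ellipsoids with $U=V$, we only know that the exponent in $n$ lies in $[c_0,1/3]$, because the auxiliary variables of our reduction become nodes of the graph. Also, our algorithm uses acyclicity, and we do not know whether its ratio can be achieved on graphs with cycles.

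\appendix

\section{Analysis and Discussions of the Reduction}

\subsection{Proof of Theorem~\ref{thm:core}}\label{app:core}

The system has $2^{O(t)}$ variables and equations. The map $h$ has constant size, and $\mathrm{TC}$ is found in time $2^{O(t)}$. This proves the claims on size and running time.

Suppose $x$ is a solution. Let $\mu^{J,\beta}(\sigma,a)$ be $1$ if $x_J=\beta$ and $a$ is the hash value of $x$ under $\sigma$, and $0$ otherwise. If $x_J=\beta$, let $P^{J,\beta}_{\sigma,A}$ be the unit mass on the true inputs of the ancestors of $J$, restricted to $A$. Otherwise let it be zero. All constraints hold, and $\pi$ is uniform on $K$ points. This proves (i).

Now suppose there is no solution. Fix a feasible point and a set $S\subseteq Y$ with $|S|\le K^C$. We may assume that $\mu>0$ on $S$. Let $W=2^{p^2t}$. Steps 1 and 2 concern a fixed pair $(\sigma,a)\in S$.

\paragraph{Step 1: a leaf with $p$ likely values}
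We show that there are a leaf $J$ and distinct values $\beta_1,\dots,\beta_p$ with
\begin{equation}\label{eq:likely}
\mu^{J,\beta_b}(\sigma,a)\ge3^{-p}\mu(\sigma,a)\qquad\text{for all }b\in[p].
\end{equation}
We omit the argument $(\sigma,a)$. Suppose $J$ has length less than $p-1$ and $\mu^{J,\beta}>0$. By (L5), the numbers $\xi_j=\mu^{Jj,\beta1}/\mu^{J,\beta}$ lie in $[0,1]$ and sum to $1$ on each triple. If none of them were in $[1/3,2/3]$, rounding to the nearest integer would change each triple sum by less than $1$ and would give a solution. So for some $j$, both $\mu^{Jj,\beta0}$ and $\mu^{Jj,\beta1}$ are at least $\mu^{J,\beta}/3$.

Suppose a tuple of length $\ell<p-1$ has $\ell+1$ values of mass at least $3^{-\ell}\mu$, as is true for $\ell=0$. Append an index $j$ that splits one of these values as above. Each of the other values has an extension with at least half of its mass. We obtain $\ell+2$ values of mass at least $3^{-\ell-1}\mu$, and \eqref{eq:likely} follows by induction.

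\paragraph{Step 2: staircases of collisions}
For a view $A$, let $Q_{b,A}$ be the measure $P^{J,\beta_b}_{\sigma,A}$ conditioned on $y_H=a$. Let $Q_A=Q_{1,A}\otimes\cdots\otimes Q_{p,A}$, a distribution on $p$ independent fillings of $A$. The $b$-th filling has leaf value $\beta_b$. Every view contains the top row, so by (L1), $Q_{A'}$ is the marginal of $Q_A$ whenever $A'\subseteq A$.

Let $0\le k\le H$, and let $f:[t]\to\{\max(k,1),\dots,H\}$ be nondecreasing. Put $I=\{i:f(i)>k\}$. Call two fillings $z,z'$ \emph{$k$-linked along $f$} if
\begin{itemize}
\item[(a)] $y_{f(i),i}=y'_{f(i),i}$ for all $i\in[t]$, and
\item[(b)] $z_{f(i),i}=z'_{f(i),i}$ for at most $|I|/p^3+H-k$ indices $i\in I$.
\end{itemize}

\emph{Claim.} Let $k\ge1$. Suppose two fillings have different leaf values, obey rule $k$, and are $k$-linked along $f$. Then they are $(k-1)$-linked along some $f'$ with $\max(f',k)=f$.

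To prove the claim, write $f^{-1}(k)=\{1,\dots,j_1\}$, where $j_1$ may be $0$. Let $j_0\le j_1$ be the largest number such that the two streams of row $k-1$ agree in positions $1,\dots,j_0$. If $k=1$ then $j_0=0$, because the leaf values differ. Let $f'(i)=k-1$ for $i\le j_0$, and $f'(i)=f(i)$ otherwise. Condition (a) holds for $f'$. The set $I$ gains the indices $j_0+1,\dots,j_1$. If $j_0<j_1$, the streams of row $k-1$ first differ at position $j_0+1$. By rule $k$ and Lemma~\ref{lem:tree}, $z_{k,i}=z'_{k,i}$ for at most $(j_1-j_0-1)/p^3$ of the indices $i\in\{j_0+2,\dots,j_1\}$. The index $j_0+1$ adds at most one more agreement. So (b) holds for $k-1$, and the claim is proved.

Let $\bff=(f_e)$ assign such a map to every two-element subset $e$ of $[p]$. Let $A(\bff)$ be the view formed by the top row and the staircases of these maps. Let $\cE_k(\bff)$ be the event that, for every $e$, the two fillings indexed by $e$ are $k$-linked along $f_e$.

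Add row $k$ and, when $k\ge2$, row $k-1$ to $A(\bff)$. The result is a view, since $\binom p2+2\le p^2$. It contains $A(\bff')$ whenever $\max(\bff',k)=\bff$. On this view all fillings obey rule $k$ almost surely, by (L2). The claim and a union bound give
\[
Q_{A(\bff)}(\cE_k(\bff))\le\sum_{\bff':\ \max(\bff',k)=\bff}Q_{A(\bff')}(\cE_{k-1}(\bff')).
\]
Each $\bff'$ appears for only one $\bff$. Hence $\sum_\bff Q_{A(\bff)}(\cE_k(\bff))$ does not decrease as $k$ goes from $H$ to $0$. For $k=H$ the sum is $1$, because all top streams equal $a$. There are at most $4^{t\binom p2}\le W$ choices of $\bff$, so one of them satisfies
\begin{equation}\label{eq:linked}
Q_{A(\bff)}(\cE_0(\bff))\ge1/W.
\end{equation}

For each point of $S$, fix one tuple $(J,\beta_1,\dots,\beta_p,\bff)$ satisfying \eqref{eq:likely} and \eqref{eq:linked}, and call it the \emph{type} of the point. There are at most $2^H2^{p^2}W\le W^3$ types. From now on, fix a type, let $S_0\subseteq S$ be the points of this type, and let $A=A(\bff)$.

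\paragraph{Step 3: short lists for the colliding outputs}
The \emph{$e$-word} of a filling is $(y_{f_e(i),i})_{i\in[t]}\in\FF_q^t$. Fix $(\sigma,a)\in S_0$ and $e=\{b,b'\}$ with $b<b'$. Call a word \emph{popular} for $e$ at $(\sigma,a)$ if it is the $e$-word with probability at least $1/(p^2W)$ under $Q_{b,A}$. There are at most $p^2W$ such words.

By independence, fillings $b$ and $b'$ have the same unpopular $e$-word with probability at most $1/(p^2W)$. There are at most $p^2/2$ sets $e$. So by \eqref{eq:linked},
\begin{equation}\label{eq:good}
Q_A\big(\cE_0(\bff)\text{ holds, and for every $e$ the common $e$-word is popular}\big)\ge\frac1{2W}.
\end{equation}

Let $S_e$ be the set of all $(\sigma,y)$ such that $y$ is popular for $e$ at some $(\sigma,a)\in S_0$. Then
\[
|S_e|\le p^2WK^C\le K^{C+1}=\Lambda^{t/p^3}.
\]
Read $(\sigma,y)$ as a string of $t$ letters $(\sigma_i,y_i)$. For a string $\omega$, let $n_e(\omega)$ be the number of members of $S_e$ that begin with $\omega$, and define
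\[
\cL_e(\omega)=\{\lambda\in[F]\times\FF_q:\ n_e(\omega\lambda)>n_e(\omega)/\Lambda\}.
\]
This list has at most $\Lambda$ letters. Along a member of $S_e$, the count $n_e$ goes from $|S_e|$ down to $1$. It drops by a factor of at least $\Lambda$ whenever the next letter is outside the list of the current prefix. So each member of $S_e$ has at most $t/p^3$ such \emph{unlisted} letters.

\paragraph{Step 4: one filling is decoded wrongly at most steps}
Fix a decoder from Lemma~\ref{lem:hash} for each list. Consider any challenge $\sigma$ and any filling $z\in\cZ^A$. For each $e$, form the string of $t$ letters from $\sigma$ and the $e$-word of $z$. Let $\omega_{e,i}$ be its first $i-1$ letters and $\lambda_{e,i}$ its $i$-th letter. Call step $i$ \emph{surprising} for $(\sigma,z)$ if, for some $e$,
\[
\lambda_{e,i}\in\cL_e(\omega_{e,i})\qquad\text{and}\qquad\dec_{\cL_e(\omega_{e,i})}(\lambda_{e,i})\ne z_{f_e(i),i}.
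\]
Call $(\sigma,z)$ \emph{rare} if it has at least $(1-3/p)t$ surprising steps. This notion depends on the type and on $S_0$, but not on a particular point of $S_0$.

Fix $(\sigma,a)\in S_0$ and $p$ fillings in the event \eqref{eq:good}. Call step $i$ \emph{exceptional} if, for some $e$, the two fillings indexed by $e$ agree in cell $(f_e(i),i)$ or their common letter $\lambda_{e,i}$ is unlisted. By (b) and Step 3, the number of exceptional steps is at most
\[
\frac{p^2}2\left(\frac t{p^3}+H+\frac t{p^3}\right)=\frac{3t}{2p}.
\]
At any other step, the two fillings indexed by $e$ have the same prefix $\omega_{e,i}$, the same listed letter $\lambda_{e,i}$, and different inputs. So the step is surprising for at least one of them. This holds for every $e$, so the step is surprising for all fillings but at most one.

By averaging, some filling has at most $3t/(2p)+t/p\le3t/p$ steps that are not surprising, and so it is rare. Hence $\sum_bQ_{b,A}(\text{rare})\ge1/(2W)$. With \eqref{eq:likely} this gives
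\begin{equation}\label{eq:charge}
\mu(\sigma,a)\le2\cdot3^pW\sum_{b=1}^pP^{J,\beta_b}_{\sigma,A}\big(y_H=a\text{ and }(\sigma,z)\text{ is rare}\big).
\end{equation}

\paragraph{Step 5: rare fillings have small mass}
For each $b$, consider the measure $P_b(\sigma,z)=K^{-1}P^{J,\beta_b}_{\sigma,A}(z)$ on $[F]^t\times\cZ^A$. Its total mass is at most $1$. Condition on $\sigma_{<i}$ and on the cells of $z$ in columns $1,\dots,i$. By (L3), the symbol $\sigma_i$ is then uniform on $[F]$.

The conditioning determines every prefix $\omega_{e,i}$, every input $z_{f_e(i),i}$, and which earlier steps were surprising. By Lemma~\ref{lem:hash}, step $i$ is surprising with conditional probability at most $p^2d/F$. A union bound over the set of surprising steps gives
\[
P_b(\text{rare})\le2^t(p^2d/F)^{(1-3/p)t}\le(2p^2d)^tK^{-1+3/p}.
\]
Divide \eqref{eq:charge} by $K$, sum over $S_0$, and then sum over the at most $W^3$ types. We obtain
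\[
\pi(S)\le2p\,3^pW^4(2p^2d)^tK^{-1+3/p}\le B^tK^{-1+3/p}=K^{-1+4/p}\le K^{-1+\eps}.
\]
This proves (ii). \qed

\subsection{Proofs of Theorems~\ref{thm:K} and~\ref{thm:third}}\label{app:wcim}

We first encode a linear system by an ellipsoid.

\begin{lemma}\label{lem:embed}
Let $\cP$ be the set of nonnegative solutions $(\pi,\xi)\in\RR^U\times\RR^s$ of a rational system of linear equations, with $s\ge1$. Suppose that in every such solution $\pi$ is a probability vector and $\xi\in[0,1]^s$. Let $\val(S)=\max_\cP\pi(S\cap U)$, or $0$ if $\cP$ is empty. In polynomial time one can construct a bipartite graph with $U\subseteq V_1$ and $n=2(|U|+s+1)$, and one origin-centered ellipsoid for all nodes of $V_2$, such that
\begin{align*}
r(S)&\ge n\cdot\val(S)/6&&\text{for all }S\subseteq U,\\
r(S)&\le n\left(\val(S)+2|S|/|U|\right)&&\text{for all }S\subseteq V.
\end{align*}
\end{lemma}

\begin{proof}
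Let $\eta=1/|U|$. Multiply the constant term of each equation by $\one^\top\pi$. Add a variable $\xi_0$ and the equation $\xi_0+\one^\top\xi=s\,\one^\top\pi$. Let $\cK$ be the cone of nonnegative vectors $w=(\pi,\eta\xi/s,\eta\xi_0/s)$ that satisfy these homogeneous equations. Write $\cK=\{w\ge0:Aw=0\}$ with an integer matrix $A$.

A nonzero $w\in\cK$ has $\lambda=\one^\top\pi>0$ and $(\pi,\xi)/\lambda\in\cP$, and its weight outside $U$ is $\eta\lambda$. Conversely, each point of $\cP$ gives a point of $\cK$ with $\lambda=1$.

By Lemma~\ref{lem:hoffman}, we can compute an integer $R$ of polynomial bit length such that every $w\ge0$ with $\|Aw\|_2\le1/R$ is within $\ell_1$ distance $\eta$ of $\cK$. Let $V_1$ index the coordinates of $w$, let $|V_2|=|V_1|$, and include all edges from $V_1$ to $V_2$. For $v\in V_2$ set $\hat w_v=0$, $\rho_v=1$ and
\[
M_v=I+\one\one^\top+R^2A^\top A.
\]
The quadratic inequality holds strictly at $0$. It implies $\one^\top w_v\le1$ and $\|Aw_v\|_2\le1/R$.

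If $w\in\cK$ has $\lambda=1$, then $\|w/3\|_2\le\|w/3\|_1\le2/3$, so $w/3\in\cC_v$. The lower bound now follows from \eqref{eq:bip}.

For the upper bound, let $w_v\in\cC_v$ and take $w\in\cK$ with $\|w-w_v\|_1\le\eta$. Then $\lambda(1+\eta)=\|w\|_1\le1+\eta$, so $\lambda\le1$. Hence $w_v(S\cap V_1)\le\val(S)+2\eta$. Since $n\eta/2\ge1$, equation \eqref{eq:bip} gives
\[
r(S)\le\frac n2\big(\val(S)+(|S|+2)\eta\big).
\]
This implies the claim for nonempty $S$, and $r(\emptyset)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:K}]
We may assume that $C$ is an integer. Apply Theorem~\ref{thm:core} with $\eps/2$ and $C$, and then Lemma~\ref{lem:embed} with $Y$ as the index set of $\pi$. All nodes are allowed as seeds. We have $n\le K^{O(1)}$ and $|Y|=Kq^t\ge K^{C+1}$.

If the instance has a solution, some set of $K$ seeds has $r(S)\ge n/6$. Otherwise, every $S$ with $|S|\le K^C$ has
\[
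r(S)\le n\left(K^{-1+\eps/2}+2/K\right)\le nK^{-1+\eps},
\]
since $K$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
Assume $\eps<1$. Apply Theorem~\ref{thm:core} with $C=3$, and write $\kappa$ for its parameter $K$. Thus $\kappa\le|Y|\le\kappa^{O(1)}$. Let $U$ be a new set of size $n_0=\kappa^3$, and let the budget be $K=\kappa^2$.

For each $y\in Y$, draw $\kappa$ independent uniform elements of $U$ and let $\Gamma_y$ be their empirical distribution. Add to the system the variables
\[
\pi'=\sum_{y\in Y}\pi(y)\Gamma_y\in\RR^U.
\]
Apply Lemma~\ref{lem:embed} to $\pi'$, with all the old variables in the role of $\xi$. If the instance has a solution, some feasible $\pi'$ is supported on at most $\kappa^2$ points. So $\popt\ge n/6$.

Suppose there is no solution. For $S\subseteq U$ with $|S|\le\kappa^2$, call $y$ \emph{heavy} if $\Gamma_y(S)>\kappa^{-1+\eps}$. With $\ell=\lceil\kappa^\eps\rceil$, this has probability at most
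\[
\binom\kappa\ell\kappa^{-\ell}\le\frac1{\ell!}\le|Y|^{-2}
\]
for large $\kappa$, independently for different $y$. So the probability that some such $S$ has at least $n_0$ heavy points is at most $2^{n_0}|Y|^{n_0}|Y|^{-2n_0}=o(1)$.

Outside this event, Theorem~\ref{thm:core} shows that the heavy points of each $S$ have $\pi$-mass at most $\kappa^{-1+\eps}$. Hence $\pi'(S)\le2\kappa^{-1+\eps}$, and
\[
\popt\le n\left(2\kappa^{-1+\eps}+2/\kappa\right)\le4n\cdot n_0^{-1/3+\eps/3}.
\]
A constant number of calls to an oracle with ratio $n_0^{-1/3+\eps}$ would therefore decide the instance with bounded error.

For polyhedral WCIM, take the complete bipartite graph with $V_1=U$ and $|V_2|=\kappa^3$, and allow all $n=2\kappa^3$ nodes as seeds. Let $\cC_v$ consist of $0$ and all $\lambda\pi'$ with $\lambda\in[0,1]$ and $\pi'$ feasible. The homogenized system, together with $\one^\top w_v\le1$, describes this set. By \eqref{eq:bip}, the optimum is at least $\kappa^3$ in the first case and at most $\kappa^2+2\kappa^{2+\eps}$ in the second. The same conclusion follows.
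\end{proof}

\subsection{Discussions}\label{app:disc}

\paragraph{Why the Euclidean norm is not enough}
In case (i) of Theorem~\ref{thm:core}, some coordinate of $\pi$ can reach $1/K$, and this can be tested by linear programming. So on hard instances a coordinate can reach $1/K$ in case (ii) as well. The best possible Euclidean bound is therefore $\|\pi\|_2\le1/K$, and for $|S|=K$ it gives only $\pi(S)\le K^{-1/2}$. To go further, we use $p$ conflicting fillings instead of two, and decoders that depend on $S$.

\paragraph{The IC model}
The pair oracle of \cite{Zhang} has an ellipsoidal constraint on the parameters $\theta_v\in[0,1]^{N(v)}$, where an edge with parameter $\theta$ is live with probability $1-\mathrm{e}^{-\theta}$. Use our ellipsoids for these parameters. A node $v\in V_2\setminus S$ is then activated with probability $1-\mathrm{e}^{-u}$, where $u=\theta_v(S\cap V_1)\le1$. This lies between $u/2$ and $u$, so both lower bounds on the ratio hold for that oracle too.

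\paragraph{Consequences for OIM}
Our matrices $M_v$ are worst-case positive definite matrices of polynomial bit length, as the formulation of WCIM in \cite{Li} allows. We do not claim that they arise in a run of the online algorithm. The results limit general-purpose pair oracles, and they are not regret lower bounds for OIM itself.

\section{Analysis of the Lift-and-Sample Algorithm}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:round}}

If $x^*$ is the promised point, then $(x^*,x^*x^{*\top})$ is feasible in line~\ref{line:lift}. The equation $AX=b\bar x^\top$ shows that each $x^j$ lies in $\cQ$. It also gives $\sum_{i\in U}X_{ij}=k\bar x_j$. So if $\bar x_j=0$, then $X_{ij}=0$ for all $i\in U$.

Let $\delta k$ be the largest mass that a point from line~\ref{line:cols} puts on $k$ coordinates of $U$. The output has value at least $\delta k$. Some $i\in U$ has $\bar x_i>0$, and then $x^i_i=1$. Hence $\delta\ge1/k\ge1/n_0$. This proves the lemma for $k<32$, so assume $k\ge32$.

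On $U$, each point $x$ from line~\ref{line:cols} is a convex combination of indicator vectors of $k$-element sets. Therefore
\begin{equation}\label{eq:second}
\sum_{i\in U}x_i^2\le\delta k\qquad\text{and}\qquad\sum_{i\in U}\frac{x_i^2}{p_i}\le n_0\delta.
\end{equation}
Let $s=2\sqrt{n_0\delta\ln(8D)}$, so that $s\ge1$ and $s^2\ge8n_0\delta$. Define
\[
Z=\sum_{i\in R}\frac{\bar x_i}{p_i},\qquad Z_j=\sum_{i\in R\setminus\{j\}}\frac{x^j_i}{p_i}\quad\text{for }\bar x_j>0.
\]
We have $\mathbb{E}Z=k$ and $\mathbb{E}Z_j\ge k-1$. By \eqref{eq:second} and $p_i\ge\bar x_i$, the variance of $Z$ is at most $\min\{n_0\delta,k\}$. Each of the following four statements fails with probability at most $1/8$:
\begin{itemize}
\item $Z_j\ge k-1-s$ for all $j$, by Lemma~\ref{lem:tail}, \eqref{eq:second} and a union bound;
\item $Z\le k+s$, by Chebyshev's inequality;
\item $Z\ge k/2$, by Chebyshev's inequality and $k\ge32$;
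\item $|R|\le16k$, by Markov's inequality and $\mathbb{E}|R|\le2k$.
\end{itemize}
Assume that all four hold. Put $\lambda=1/(3s)$ and
\[
x'=(1-\lambda Z)\bar x+\lambda\sum_{i\in R}\frac{X_{\cdot i}}{p_i}.
\]
Then $Ax'=(1-\lambda Z)b+\lambda Zb=b$. If $\bar x_j=0$, then $x'_j=0$. If $\bar x_j>0$, symmetry gives $X_{ji}=\bar x_jx^j_i$, so
\[
x'_j=\bar x_j\big(1-\lambda(Z-Z_j)\big)+\one\{j\in R\}\,\frac{\lambda\bar x_j}{p_j}.
\]
The first term is nonnegative, because $Z-Z_j\le2s+1\le1/\lambda$. Hence $x'\in\cQ$ and $x'(R)\ge\lambda Z\ge k/(6s)$.

Since $|R|\le16k$, a maximizer of $x(R)$ has mass at least $k/(96s)$ on some $k$ coordinates of $U$. So the output has value at least
\[
k\cdot\max\left\{\delta,\ \frac1{192\sqrt{n_0\delta\ln(8D)}}\right\}\ge\frac k{(192^2\,n_0\ln(8D))^{1/3}},
\]
where we used $\max\{u,v\}\ge u^{1/3}v^{2/3}$. Finally, $192^{2/3}<34$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

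We use the live-edge description of the LT model \cite{KKT}. A reverse walk at $v$ moves to $u\in N(v)$ with probability $w_v(u)$, and dies with the remaining probability. On a DAG, $r(S,w)$ is the sum over $v$ of the probability that the walk from $v$ visits $S$. So it is a polynomial in $w$ with nonnegative coefficients and degree less than $n$.

\paragraph{From ellipsoids to polyhedra}
The input is rational, so $w^0_v$ lies in the concentric ellipsoid of radius $(1-\zeta)\rho_v$ for a computable $\zeta>0$ of polynomial bit length. By Lemma~\ref{lem:btn}, we can construct a linear system whose projection lies between the ellipsoids of radii $(1-\zeta/n)\rho_v$ and $\rho_v$. Add the constraints $w_v\ge0$ and $\one^\top w_v\le1$, and call the resulting set $\cC'_v$.

Then $\cC'_v\subseteq\cC_v$, and $(1-1/n)w_v+w^0_v/n\in\cC'_v$ for each $w_v\in\cC_v$. Replacing $\cC_v$ by $\cC'_v$ therefore keeps at least a fraction $(1-1/n)^{n-1}\ge1/\mathrm{e}$ of the optimum. It remains to treat polyhedral WCIM.

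\paragraph{From spreads to flows}
Consider nonnegative variables $a_v$, $g_v$ and $\phi_v\in\RR^{N(v)}$ with
\begin{equation}\label{eq:flow}
a_u+g_u=1+\sum_{v:\,u\in N(v)}\phi_v(u)\quad(u\in V),\qquad\phi_v\in a_v\cC_v\quad(v\in V).
\end{equation}
The second condition is linear. To write it down, include $\one^\top w_v\le1$ in the system for $\cC_v$ and multiply all constant terms by $a_v$. We claim that $r(S)$ is the maximum of $g(S)$ subject to \eqref{eq:flow}.

Given $w\in\cC$, start one reverse walk at each node and stop it at its first visit to $S$. Let $g_u$ be the expected number of walks stopped at $u$, let $a_u$ be the expected number that visit $u$ without being stopped, and let $\phi_v=a_vw_v$. Then \eqref{eq:flow} holds and $g(S)=r(S,w)$.

Conversely, take a solution of \eqref{eq:flow}. Let $w_v=\phi_v/a_v$, or any point of $\cC_v$ if $a_v=0$. Stop a walk that visits $u$ with probability $g_u/(a_u+g_u)$. By induction along the DAG, the expected number of visits to $u$ is $a_u+g_u$, so the expected number of walks stopped at $u$ is $g_u$. A walk stopped in $S$ has visited $S$. Hence $g(S)\le r(S,w)$, which proves the claim and recovers $w$ from the flow.

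\paragraph{Applying the rounding lemma}
We have $1\le\popt\le n$. Take an optimal set with an optimal flow, and sort the values $g_u$ on this set as $g_{(1)}\ge g_{(2)}\ge\cdots$. Since $\sum_{k\le K}1/k\le1+\ln K$, some $k\le K$ satisfies
\[
k\,g_{(k)}\ge\frac{\popt}{1+\ln K}.
\]
Let $\tau$ be the power of two in $(g_{(k)}/2,g_{(k)}]$. It lies in $[1/(2n^2),n]$, so we can try all pairs $(k,\tau)$ and skip those for which line~\ref{line:lift} is infeasible.

For each pair, add to \eqref{eq:flow} variables $x_u\in[0,1]$ for $u\in U$, with $\tau x_u\le g_u$ and $x(U)=k$. Write the system in standard form, with a polynomial number $D$ of variables. For the correct pair, the indicator of the $k$ largest values fulfills the promise of Section~\ref{sec:alg}. By Lemma~\ref{lem:round}, with probability at least $1/2$ we find a set $S$ and a flow, and hence weights $w$, with
\[
r(S,w)\ge g(S)\ge\tau\,x(S)\ge\frac{\popt}{68\,(1+\ln K)\,(n_0\ln(8D))^{1/3}}.
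\]
The oracle returns the pair with the largest $g(S)$. \qed

\section{Technical Lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Choose $\gamma_0,\dots,\gamma_{t-1}\in\FF_q^c$ independently and uniformly. Let $\mathrm{TC}(y_1,\dots,y_i)=\sum_{j\le i}y_j\gamma_{i-j}$, which is $0$ for the empty word. By linearity and shift invariance, it suffices to show the following: for each $\ell\le t$ and each $u\in\FF_q^\ell$ with $u_1\ne0$, at most $\ell/p^3$ of the vectors $\mathrm{TC}(u_{\le i})$, $i\in[\ell]$, vanish.

The $i$-th vector is $u_1\gamma_{i-1}$ plus a function of $\gamma_0,\dots,\gamma_{i-2}$. So for fixed $u$ these vectors are independent and uniform. More than $\ell/p^3$ of them vanish with probability at most $2^\ell q^{-c\ell/p^3}=2^\ell q^{-4\ell}$. The total failure probability is at most $\sum_{\ell\ge1}(2q^{-3})^\ell<1$. Exhaustive search finds a good choice in time $q^{O(ct)}=2^{O(t)}$.
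\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Let $\Gamma(z)=\{(s,h(z,s)):s\in[F]\}$, and let $\Gamma(Z)$ be the union of these sets over $z\in Z$. We first show that some $h$ satisfies
\begin{equation}\label{eq:expand}
|\Gamma(Z)|\ge(F-d)|Z|\qquad\text{whenever }|Z|\le\Lambda+1.
\end{equation}
Choose $h$ uniformly at random, fix $Z$ of size $j\le\Lambda+1$, and reveal its $Fj$ pairs one at a time. Each repeats an earlier pair with conditional probability at most $j/q$. So there are at least $dj$ repeats with probability at most
\[
\binom{Fj}{dj}\left(\frac jq\right)^{dj}\le\left(\frac{Fj}q\right)^{dj}\le q^{-dj/2}=q^{-(2c+1)j}.
\]
There are at most $q^{2cj}$ sets of size $j$, and $\sum_{j\ge1}q^{-j}<1$. This proves \eqref{eq:expand} for some $h$.

Now fix $\cL$. Let $\deg(z)=|\Gamma(z)\cap\cL|$ and $Z^*=\{z:\deg(z)>d\}$. By \eqref{eq:expand}, a set $Z\subseteq Z^*$ with $|Z|\le\Lambda+1$ has at most $d|Z|$ repeats. Hence
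\[
|\Gamma(Z)\cap\cL|\ge\sum_{z\in Z}(\deg(z)-d)\ge|Z|.
\]
Since $|\cL|\le\Lambda$, this forces $|Z^*|\le\Lambda$, so the inequality holds for all $Z\subseteq Z^*$. By Hall's theorem, we can assign $\deg(z)-d$ elements of $\Gamma(z)\cap\cL$ to each $z\in Z^*$ without using any element twice. Decode these elements as $z$, and decode the remaining elements arbitrarily. Then for every $z\in\cZ$, at most $d$ elements of $\Gamma(z)\cap\cL$ are not decoded as $z$.
\end{proof}

The last three lemmas are known results.

\begin{lemma}[Hoffman's bound; see {\cite[Theorem 10.5]{Schrijver}}]\label{lem:hoffman}
Let $A$ be an integer matrix with $D$ columns whose subdeterminants have absolute value at most $\Delta\ge1$. For every $w\ge0$ there is $w'\ge0$ with $Aw'=0$ and $\|w-w'\|_\infty\le D\Delta\|Aw\|_\infty$. If the entries of $A$ have absolute value at most $a\ge1$, one may take $\Delta=(Da)^D$.
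\end{lemma}

\begin{lemma}[\cite{Maurer}]\label{lem:tail}
Let $Z$ be a sum of independent nonnegative random variables $\xi_i$ with $\sum_i\mathbb{E}\xi_i^2\le v$. Then $\Pr(Z\le\mathbb{E}Z-s)\le\exp(-s^2/(2v))$ for all $s>0$.
\end{lemma}

\begin{lemma}[\cite{BTN}; rational version in \cite{Kocuk}]\label{lem:btn}
Given $D$ and $\eta\in(0,1/2)$, one can construct in time $\mathrm{poly}(D,\log(1/\eta))$ a rational linear system with auxiliary variables whose projection to $\RR^D$ lies between the Euclidean balls of radii $1-\eta$ and $1$.
\end{lemma}

Lemma~\ref{lem:btn} extends to any rational ellipsoid. Diagonalize its quadratic form by a rational change of variables, and approximate the square roots of the diagonal entries by rationals with relative error $O(\eta)$.

\end{document}
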